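# THE LIMITS OF LINEAR FILTERING IN MIXED GAUSSIAN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal in a Sobolev ball of integer order is observed in white noise of variance $V/n$, where $V$ is an observable process independent of the driving Brownian motion. Delattre and Hoffmann proved that a linear filter is asymptotically minimax for the second moment of the $L_2$ error. We show that their theorem extends to no higher moment.

For $V$ continuous and bounded away from $0$ and $\infty$, we find the exact asymptotic minimax risk under every smooth increasing loss of polynomial growth. For the $q$-th moment of the error, linear estimators attain it if and only if $q\le 2$ or $V$ is deterministic. We also determine the order of their worst inefficiency, for moments and for confidence balls. For an unbounded variance with a power singularity at a random point, they can lose a power of $n$ as soon as $q>2$.

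*Key words and phrases.* Mixed normality, Pinsker bound, linear estimators, general loss functions, confidence balls, ancillary statistics.

*AMS Classification:* 62G05, 62C20.

## 1. Linear filtering with a random variance

**1.1. The model.** In the mixed white noise experiment of Delattre and Hoffmann (2001), one observes a positive process $V$ and
$$dX_t=f(t)\,dt+\sqrt{V_t/n}\;dW_t,\qquad t\in[0,1].\tag{1}$$
The Brownian motion $W$ is independent of $V$, and the law of $V$ does not involve $f$. The signal belongs to
$$\mathbf W=\{f\in H^\beta[0,1]:\ \|f^{(\beta)}\|\le1\},$$
where $\beta\ge1$ is an integer and $\|\cdot\|$ is the $L_2$ norm. Put
$$\alpha=\frac{2\beta}{2\beta+1},\qquad D_n(F,f)=n^\alpha\|F-f\|^2 .$$

**1.2. Formal definitions.** Write $dZ_t=V_t^{-1/2}dX_t$. An estimator is *linear* if $F=b_V+H_V(dZ)$, where $b_v\in L_2$ and $H_v$ is a Hilbert–Schmidt operator. Both may depend measurably on the whole path $v$, and on $n$, the loss and the law of $V$. With $A_vf=H_v(v^{-1/2}f)$, the conditional mean squared error is
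$$E_f\big[\|F-f\|^2\mid V\big]=\|(A_V-I)f+b_V\|^2+n^{-1}\|H_V\|_{HS}^2.\tag{2}$$

A *loss* is a continuous function $\ell:[0,\infty)\to[0,\infty)$ of polynomial growth, with a continuous positive derivative on $(0,\infty)$. Set
$$P^\star[\ell]=\liminf_{n\to\infty}\ \inf_F\ \sup_{f\in\mathbf W}E_f\,\ell\big(D_n(F,f)\big).$$
For $0<\delta<1$, let $Q^\star(\delta)$ be the infimum of the $x$ for which some estimators $F_n$ satisfy
$$\limsup_{n\to\infty}\ \sup_{f\in\mathbf W}\mathbb P_f\big(D_n(F_n,f)>x\big)\le\delta .$$
This is the best normalized squared radius of a confidence ball with prescribed radius and level $1-\delta$. Define $P^{\rm lin}[\ell]$ and $Q^{\rm lin}(\delta)$ in the same way, using linear estimators only.

**1.3. Objectives.** Delattre and Hoffmann evaluate $P^\star[\ell]$ for $\ell(x)=x$ and attain it with a linear filter. One of their arguments for averaging over $V$ is the choice, before the experiment, of a sample size for a confidence set. That choice depends on the tail of the error. We ask whether linear filtering remains optimal for criteria that are sensitive to this tail.

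## 2. The Pinsker bound beyond the mean square

**2.1. Earlier work.**

2.1.1. *Deterministic variance.* Pinsker (1980) showed that for $V\equiv v$ and $\ell(x)=x$ both constants equal $P_\beta^\star v^\alpha$, where
$$P^\star_\beta=(2\beta+1)^{1-\alpha}\Big(\frac{\beta}{\pi(\beta+1)}\Big)^{\alpha}.$$
Tsybakov (1997) extended the efficiency of Pinsker's filter to general losses of the $L_2$ error. The classical failures of linear estimators (Nemirovski, 1985; Donoho and Johnstone, 1994) occur when the smoothness constraint or the error norm is not Hilbertian.

2.1.2. *Random information.* Pathak, Wainwright and Xiao (2024) treat arbitrary ellipsoids and random observation operators. For the mean squared error, they show that linear estimators are minimax up to a universal factor. Ayme and Loureiro (2025) also study optimal linear rules on ellipsoids in expectation. For quantiles, El Hanchi, Maddison and Erdogdu (2024) show that least squares is minimax in random design linear regression with Gaussian noise and an unconstrained parameter.

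**2.2. Main results.** These positive results do not combine. Suppose first that $V$ is continuous and bounded away from $0$ and $\infty$.

(i) One nonlinear estimator attains $P^\star[\ell]$ for all losses and all laws of $V$ (Theorem 1).

(ii) For a $C^2$ loss, linear estimators are asymptotically minimax for all laws of $V$ exactly when $\ell$ is concave. For a strictly convex loss they fail for *every* nondeterministic $V$ (Theorem 2 and Corollary 1).

(iii) If $1\le V\le R$ and $\ell(x)=x^p$ with $p\ge1$, the worst ratio $P^{\rm lin}/P^\star$ has order $R^{\alpha(1-\alpha)(p-1)}$ (Theorem 3). So no universal factor exists above the second moment.

(iv) For small $\delta$, the worst ratio $Q^{\rm lin}(2\delta)/Q^\star(\delta)$ has order $\delta^{-1/(2\beta+1)}$ (Theorem 4).

For the unbounded variance $V_t=|t-U|^{-\gamma}$, with $U$ uniform, Theorem 5 gives the linear and the unrestricted minimax exponents for $p\ge1$. They differ exactly when $p>1$ and $\gamma>1+1/(2\beta p)$.

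Informally, a minimax filter equalizes the bias over times and frequencies only on average over $V$. By moving the energy of the signal, nature can spread out the distribution of the error, and a convex loss penalizes this. A nonlinear estimator can detect where the energy lies.

**2.3. Organization of the paper.** Section 3 treats bounded variances and Section 4 the singular example. The proofs are in Section 5.

## 3. The bounded case

**Assumption A.** The paths of $V$ are continuous, and $v_-\le V_t\le v_+$ for constants $0<v_-\le v_+<\infty$.

**3.1. The exact constant.** Double integrals are over $(t,u)\in[0,1]\times(0,\infty)$, where $u$ is a rescaled frequency. The *energy* of a measurable $g\ge0$ is $\iint(\pi u)^{2\beta}g$. Let $\mathcal G$ be the set of $g$ with energy at most $1$, and put
$$r(g,v)=\iint\frac{g(t,u)\,v_t}{g(t,u)+v_t}\,du\,dt .$$
For a constant path $v$, Pinsker's calculation gives $\sup_{\mathcal G}r(g,v)=P^\star_\beta v^\alpha$.

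**Theorem 1.** *Under Assumption A, for every loss $\ell$,*
$$P^\star[\ell]=\max_{g\in\mathcal G}E\,\ell\big(r(g,V)\big).$$
*The lower limit defining $P^\star[\ell]$ is a limit. It is attained by an estimator that depends neither on $\ell$ nor on the law of $V$.*

The estimator is a blockwise Stein rule, in the tradition of Efromovich and Pinsker (1984) and Cavalier and Tsybakov (2001). It is localized in time as in Delattre and Hoffmann (2001).

**3.2. The losses for which linear estimators are optimal.**

**Theorem 2.** *Suppose that Assumption A holds and let $\ell$ be a loss.*

1. *If $\ell$ is concave, or if $V$ is deterministic, then $P^{\rm lin}[\ell]=P^\star[\ell]$.*
2. *If $V$ is not deterministic and $\ell$ is strictly convex on an open interval containing $[P^\star_\beta v_-^{1+\alpha}/v_+,\ P^\star_\beta v_+^\alpha]$, then $P^{\rm lin}[\ell]>P^\star[\ell]$.*

**Corollary 1.** *Under Assumption A, linear estimators are asymptotically minimax for $E_f\|F-f\|^q$, $q>0$, if and only if $q\le2$ or $V$ is deterministic. For a loss of class $C^2$ on $(0,\infty)$, they are asymptotically minimax for all $V$ satisfying Assumption A if and only if $\ell$ is concave.*

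*Proof.* For the first claim take $\ell(x)=x^{q/2}$. For the second, suppose that $\ell''(P^\star_\beta v^\alpha)>0$ for some $v$. Let $V$ be constant in time, with two values $v$ and $(1+\varepsilon)v$. Part 2 applies for small $\varepsilon$. □

**3.3. The size of the gap.** In the next two theorems, $c$ and $C$ are positive constants depending only on $\beta$.

**Theorem 3.** *Let $p\ge1$ and $R\ge1$. With the supremum over all $V$ satisfying Assumption A with $v_+/v_-\le R$,*
$$c\,R^{\alpha(1-\alpha)(1-1/p)}\le\sup_V\Big(\frac{P^{\rm lin}[x^p]}{P^\star[x^p]}\Big)^{1/p}\le C\,R^{\alpha(1-\alpha)(1-1/p)} .$$

**Theorem 4.**

1. *Under Assumption A, for $\delta,\eta>0$ with $\delta+\eta<1$,*
$$Q^{\rm lin}(\delta+\eta)\le2\,\eta^{-1/(2\beta+1)}\,Q^\star(\delta).$$
2. *For each $0<\delta\le1/400$ there is a $V$ satisfying Assumption A such that*
$$Q^{\rm lin}(2\delta)\ge c\,\delta^{-1/(2\beta+1)}\,Q^\star(\delta).$$

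*Remark 1.* In the example of part 2, reaching a prescribed small radius with a linear centre takes of order $\delta^{-1/(2\beta)}$ times more observations, even if twice the error probability is allowed.

## 4. A singular variance

Let $U$ be uniform on $[1/3,2/3]$ and let $V_t=|t-U|^{-\gamma}$ with $\gamma>0$. As $V$ need not be integrable, we read (1) as the observation of $U$ and
$$dZ_t=|t-U|^{\gamma/2}f(t)\,dt+n^{-1/2}dW_t .$$
This is the analogue of a regression design that vanishes at a random point. Gaïffas (2005) studies pointwise estimation when that point is fixed.

**Theorem 5.** *In this model, let $p\ge1$ and*
$$s=\min\Big\{\alpha,\ \frac{2\beta+1}{2\beta+1+\gamma},\ \frac{2\beta+1/p}{2\beta+\gamma}\Big\},\qquad s_{\rm lin}=\min\Big\{\alpha,\ \frac{2\beta+1/p}{2\beta+1/p+\gamma}\Big\}.$$
*Then*
$$\inf_F\sup_{f\in\mathbf W}\big(E_f\|F-f\|^{2p}\big)^{1/p}=n^{-s+o(1)},$$
*and the infimum over linear estimators is $n^{-s_{\rm lin}+o(1)}$. If $\alpha$ is strictly smaller than the other two terms in $s$, the unrestricted risk has exact order $n^{-\alpha}$.*

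For instance, take $\beta=1$, $p=2$ and $\gamma=4/3$. The usual rate $n^{-2/3}$ is attainable, while the linear exponent is $15/23$.

*Remark 2.* The signals in all our lower bounds satisfy periodic boundary conditions and tend to zero uniformly. Theorems 1–5 therefore hold also for the periodic and bounded subclasses used by Delattre and Hoffmann.

## 5. Proofs

Assumption A is in force until Section 5.6. We write $\|\cdot\|_p$ for the $p$-th moment norm of a random variable.

A Gaussian vector $\xi$ in a Hilbert space, centred or not, satisfies $E\|\xi\|^4\le3(E\|\xi\|^2)^2$. The Paley–Zygmund inequality then gives
$$\mathbb P\big(\|\xi\|^2\ge\tfrac12E\|\xi\|^2\big)\ge\tfrac1{12}.\tag{3}$$

**5.1. The limit problem.** Suppose $g$ has energy $e$ over a time interval $J$. Splitting at $u=(e/(R|J|))^{1-\alpha}$ shows that, for any $R>0$,
$$\int_J\int_0^\infty\min(g,R)\,du\,dt\le2e^{1-\alpha}(R|J|)^\alpha.\tag{4}$$
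Hence $r\le2v_+^\alpha$, and $r(g,\cdot)$ is Lipschitz in the supremum norm, uniformly in $g\in\mathcal G$. Also, $r(\cdot,v)$ is concave. It is continuous along a.e. convergent sequences in $\mathcal G$, because its integrand is bounded and $\iint_{u>T}g\le(\pi T)^{-2\beta}$.

A *filter* is a measurable function $\varphi(t,u,v)\in[0,1]$. Its squared bias and variance are
$$B(\varphi,g,v)=\iint(1-\varphi)^2g,\qquad S(\varphi,v)=\iint v_t\varphi^2 .$$
Call $\varphi$ *regular* if both are bounded over $g\in\mathcal G$ and $v$. The Wiener filter $\varphi=g/(g+v_t)$ satisfies $B(\varphi,g,v)+S(\varphi,v)=r(g,v)$.

The dilation $\varphi^\Lambda(t,u,v)=\varphi(t,u/\Lambda^{1-\alpha},v)$ satisfies
$$S(\varphi^\Lambda,v)=\Lambda^{1-\alpha}S(\varphi,v),\qquad B(\varphi^\Lambda,g,v)=\Lambda^{-\alpha}B(\varphi,\tilde g,v),\tag{5}$$
where $\tilde g(t,u)=\Lambda g(t,\Lambda^{1-\alpha}u)$ has the same energy as $g$.

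**Lemma 1.** *Let $\ell$ be a loss or the logarithm. Then $E\,\ell(r(g,V))$ has a maximizer $g^\star\in\mathcal G$, and $\{u:g^\star(t,u)>0\}$ has positive measure for a.e. $t$. The Wiener filter $\varphi^\star$ of $g^\star$ is regular. With $r^\star=r(g^\star,V)$,*
$$E\big[\ell'(r^\star)B(\varphi^\star,g,V)\big]\le E\big[\ell'(r^\star)B(\varphi^\star,g^\star,V)\big]\quad\text{for all }g\in\mathcal G.\tag{6}$$

*Proof.* Take a maximizing sequence $g_m$. By the Lipschitz bound and separability, we may assume that $r(g_m,v)$ converges for every continuous path $v$. By the theorem of Komlós (1967), a sequence bounded in $L_1$ has a subsequence whose Cesàro means converge a.e. Apply it with the weight $(\pi u)^{2\beta}$ and call the limit $g^\star$. Fatou's lemma gives $g^\star\in\mathcal G$. Concavity and continuity give $r(g^\star,v)\ge\lim r(g_m,v)$, so $g^\star$ is a maximizer.

Suppose $g^\star$ vanishes on $T\times(0,\infty)$ with $|T|>0$. The function
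$$(1-\varepsilon)g^\star+\pi^{-2\beta}\mathbf 1_{T\times(0,\varepsilon^{1-\alpha}]}$$
lies in $\mathcal G$. For every $v$ it increases $r$ by at least $c\varepsilon^{1-\alpha}-2v_+^\alpha\varepsilon$, with $c>0$. This contradicts maximality for small $\varepsilon$. In particular $r^\star\ge r(g^\star,v_-)>0$.

Now put $g_\varepsilon=g^\star+\varepsilon(g-g^\star)$. By concavity of the integrand and monotone convergence,
$$\frac{r(g_\varepsilon,V)-r^\star}{\varepsilon}\ \uparrow\ B(\varphi^\star,g,V)-B(\varphi^\star,g^\star,V)\qquad(\varepsilon\downarrow0).$$
These quotients are bounded below, and $r(g_\varepsilon,V)$ stays in a compact subset of $(0,\infty)$ for $\varepsilon\le1/2$. The mean value theorem and Fatou's lemma yield (6).

Finally, $1-\varphi^\star=v_t/(g^\star+v_t)$ changes by a factor of at most $v_+/v_-$ when $v$ changes. So (6) bounds $B(\varphi^\star,g,v)$ uniformly in $g$ and $v$. □

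**5.2. Proof of Theorem 1.**

5.2.1. *Two orthonormal systems.* Consider the quadratic form $\|f^{(\beta)}\|^2$ on $H_0^\beta\subset H^\beta_{\rm per}\subset H^\beta$. Each inclusion has codimension $\beta$. The $k$-th periodic eigenvalue lies between $(\pi(k-1))^{2\beta}$ and $(\pi k)^{2\beta}$. By the min–max principle, the $(k+\beta+1)$-th eigenvalue on $H^\beta$ is at least $(\pi k)^{2\beta}$, and the $(k-\beta)$-th eigenvalue on $H^\beta_0$ is at most $(\pi k)^{2\beta}$.

Cut $[0,1]$ into $L=\lfloor\log n\rfloor$ equal intervals $I_j$. Rescaling and renumbering the eigenfunctions gives an orthonormal basis $(e_{jk})_{k\ge-\beta}$ of $L_2(I_j)$ and an orthonormal system $(e^\circ_{jk})_{k>\beta}$ in $H^\beta_0(I_j)$. They satisfy
$$\sum_{j}\sum_{k\ge1}(\pi kL)^{2\beta}\langle f,e_{jk}\rangle^2\le\|f^{(\beta)}\|^2,\tag{7}$$
$$\Big\|\Big(\sum\theta_{jk}e^\circ_{jk}\Big)^{(\beta)}\Big\|^2\le\sum(\pi kL)^{2\beta}\theta_{jk}^2.\tag{8}$$

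Put $w=Ln^{\alpha-1}$. The box $\Omega_{jk}=I_j\times((k-1)w,kw]$ has area $n^{\alpha-1}$. The function $n\theta^2\mathbf 1_{\Omega_{jk}}$ has integral $n^\alpha\theta^2$ and energy at most $(\pi kL)^{2\beta}\theta^2$.

Let $V^+$ and $V^-$ be the step functions given by the maximum and minimum of $V$ on each $I_j$. They converge uniformly to $V$, almost surely. Given $V$, the coefficients $y_{jk}=\int e_{jk}\,dX$ are Gaussian, with covariance operator at most $v_+/n$ and variances between $V^-/n$ and $V^+/n$. The same holds for $y^\circ_{jk}=\int e^\circ_{jk}\,dX$.

5.2.2. *Upper bounds.* Here $\varepsilon_n$ denotes a random variable with $\sup_{f\in\mathbf W}E_f|\varepsilon_n|^q\to0$ for every $q>0$.

**Lemma 2.** *There are estimators $\hat F_n$, not depending on the law of $V$, and deterministic $g_{n,f}\in\mathcal G$ such that*
$$D_n(\hat F_n,f)\le r(g_{n,f},V)+\varepsilon_n .$$

*Proof.* Let $d=\lfloor n^{1-\alpha}/L^2\rfloor$. In each $I_j$, retain $y_{jk}$ for $k\le d$ and use $0$ for $k>(L^2+1)d$. These two ranges contribute $O(1/L)$ to $D_n$ in every moment norm, the second by (7). Divide the other indices into blocks $md<k\le(m+1)d$, $1\le m\le L^2$.

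In one block, write $y=\theta+z$, $a=\|\theta\|^2$ and $b=E[\|z\|^2\mid V]$. Estimate $\theta$ by $(1-\hat c)y$, where $\hat c=\min(1,b/\|y\|^2)$. For any $c$,
$$\|(1-c)y-\theta\|^2=\|z\|^2+\big[c^2\|y\|^2-2cb\big]-2c(\|z\|^2-b)-2c\langle z,\theta\rangle .$$
The bracket is minimized over $[0,1]$ at $\hat c$. Bound it by its value at $b/(a+b)$, and use $\hat c\|\theta\|\le\sqrt b+\|z\|$. With $\zeta=\langle z,\theta/\|\theta\|\rangle$, or $\zeta=0$ if $\theta=0$, we obtain
$$\|(1-\hat c)y-\theta\|^2\le\frac{ab}{a+b}+4\big|\|z\|^2-b\big|+(3\sqrt b+2\|z\|)|\zeta| .$$
The last two terms are $O(\sqrt d/n)$ in every moment norm. There are $L^3$ blocks, and $n^\alpha L^3\sqrt d/n\to0$.

For this block, set $g_{n,f}=na/d$ on the boxes $\Omega_{jk}$ with $(m-1)d<k\le md$. Then $g_{n,f}\in\mathcal G$ by (7). Since $b\le dV^+/n$, summing over blocks gives
$$n^\alpha\sum\frac{ab}{a+b}\le r(g_{n,f},V^+)=r(g_{n,f},V)+\varepsilon_n.\qquad\square$$

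**Lemma 3.** *For a regular filter $\varphi$ there are linear estimators $F_n$ and deterministic $g_{n,f}\in\mathcal G$ such that*
$$D_n(F_n,f)\le B(\varphi,g_{n,f},V)+S(\varphi,V)+\varepsilon_n .$$

*Proof.* Let $F_n=\sum\varphi_{jk}y_{jk}e_{jk}$. Here $\varphi_{jk}=1$ for $k\le0$, and $\varphi_{jk}$ is the mean of $\varphi(\cdot,\cdot,V)$ over $\Omega_{jk}$ for $k\ge1$. Set $g_{n,f}=n\langle f,e_{jk}\rangle^2$ on $\Omega_{jk}$, so that $g_{n,f}\in\mathcal G$ by (7). Jensen's inequality gives
$$E_f[D_n\mid V]\le B(\varphi,g_{n,f},V)+\iint V^+\varphi^2+O(w).$$
The right side is bounded and equals $B+S+\varepsilon_n$. The conditional variance of $D_n$ is at most $4v_+n^{\alpha-1}E_f[D_n\mid V]$. The higher centred moments also vanish, by equivalence of moments for Gaussian polynomials of degree two. □

5.2.3. *Lower bound.* For $g\in\mathcal G$, let $g_n$ be obtained by averaging
$$(1-1/L)\min(g,L)\,\mathbf 1_{\{1/L\le u\le L\}}$$
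over each box, and let $g_{jk}$ be its value on $\Omega_{jk}$. Then $g_n\to g$ locally in $L_1$, so every subsequence has a further subsequence converging a.e. Let $\Pi_n(g)$ be the law of $f=\sum\theta_{jk}e^\circ_{jk}$, with independent $\theta_{jk}\sim\mathcal N(0,g_{jk}/n)$. It involves $O(Ln^{1-\alpha})$ coordinates.

**Lemma 4.** *Under $\Pi_n(g)$ we have $\mathbb P(f\in\mathbf W)\to1$. If $m_n$ is the posterior mean, then for any estimators $F_n$,*
$$D_n(F_n,f)\ge r(g,V)+\tfrac12n^\alpha\|F_n-m_n\|^2-o_{\mathbb P}(1).$$

*Proof.* For large $n$, the right side of (8) has mean at most
$$(1-1/L)(1+O(Lw))\le1-1/(2L).$$
Its variance is $O(L^{2\beta+1}n^{\alpha-1})$. Chebyshev's inequality proves the first claim. The bound on the mean also shows that $g_n\in\mathcal G$.

The posterior is Gaussian with covariance $\Sigma=(\Gamma^{-1}+nJ)^{-1}$. Here $\Gamma$ is the prior covariance, and $J$ is the Gram matrix of the $e^\circ_{jk}$ for the weight $1/V$. Since $0\preceq J\preceq{\rm diag}(1/V^-)$,
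$$\|\Sigma\|_{op}\le L/n,\qquad n^\alpha\,{\rm tr}\,\Sigma\ge r(g_n,V^-)\to r(g,V).$$
The posterior variance of $n^\alpha\|m_n-f\|^2$ is $O(L^3n^{\alpha-1})$. Hence $n^\alpha\|m_n-f\|^2\ge r(g,V)-o_{\mathbb P}(1)$.

Let $\zeta$ be the component of $m_n-f$ in the direction of $F_n-m_n$. Then $E\zeta^2\le L/n$, and
$$\|F_n-f\|^2\ge\|m_n-f\|^2+\tfrac12\|F_n-m_n\|^2-2\zeta^2.\qquad\square$$

The maximal risk is at least $E[\ell(D_n)\mathbf 1_{\{f\in\mathbf W\}}]$ under $\Pi_n(g^\star)$. Lemma 4 and Fatou's lemma give $P^\star[\ell]\ge E\,\ell(r^\star)$. Lemma 2 gives the matching upper limit, because $r$ is bounded and $\ell$ is continuous with polynomial growth. Theorem 1 is proved.

**5.3. Proof of Theorem 2.** Take $g^\star$ and $\varphi^\star$ from Lemma 1, and write $\rho(g)=B(\varphi^\star,g,V)+S(\varphi^\star,V)$. Thus $\rho(g^\star)=r^\star$.

If $\ell$ is concave, then
$$\ell(\rho(g))\le\ell(r^\star)+\ell'(r^\star)(\rho(g)-r^\star),$$
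and (6) gives $E\,\ell(\rho(g))\le E\,\ell(r^\star)$. If $V$ is deterministic, (6) gives $\rho(g)\le r^\star$. In both cases Lemma 3 proves part 1.

For part 2, maximality of $g^\star$ implies $r(g^\star,v_+)\ge P^\star_\beta v_-^\alpha$. Also $(v_-/v_+)\,r(g^\star,v_+)\le r^\star\le P^\star_\beta v_+^\alpha$. So $r^\star$ lies in the compact interval of the statement.

Suppose that, along a subsequence, linear estimators $F_n$ have maximal risk tending to $E\,\ell(r^\star)$. We show that $V$ is deterministic.

*Step 1: $F_n$ is close to a diagonal filter.* Work under $\Pi_n(g^\star)$. Since $\ell$ is strictly increasing, Lemma 4 forces $n^\alpha\|F_n-m_n\|^2\to0$ in probability. Given $V$, the vector $F_n-m_n$ is Gaussian. By (3), $n^\alpha E[\|F_n-m_n\|^2\mid V]\to0$ in probability as well.

Let $T_n$ multiply each $y^\circ_{jk}$ by the value on $\Omega_{jk}$ of $\varphi_n=g^\star_n/(g^\star_n+V^+)$. Then $E[D_n(T_n,f)\mid V]\le r(g^\star_n,V^+)$. Orthogonality of the posterior mean gives
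$$n^\alpha E[\|T_n-m_n\|^2\mid V]\le r(g_n^\star,V^+)-r(g_n^\star,V^-)\to0.$$
Therefore
$$n^\alpha E\big[\|F_n-T_n\|^2\mid V\big]\to0\quad\text{in probability.}\tag{9}$$

*Step 2: change of prior.* Let $g\in\mathcal G$ satisfy $g\le2g^\star$, so that $g_n\le2g^\star_n$. The difference $F_n-T_n$ is linear. Under a centred prior with covariance $\Gamma$, its conditional second moment therefore has the form
$$\|b_V\|^2+{\rm tr}(A_V\Gamma A_V^*)+\|H_V\|_{HS}^2/n .$$
Passing from $\Pi_n(g^\star)$ to $\Pi_n(g)$ at most doubles this quantity. So (9) holds under $\Pi_n(g)$.

Under that prior, given $V$, the error $T_n-f$ is centred Gaussian in $O(Ln^{1-\alpha})$ dimensions, with covariance of norm $O(L/n)$. Hence
$$D_n(T_n,f)\ge\iint\big[(1-\varphi_n)^2g_n+V^-\varphi_n^2\big]-o_{\mathbb P}(1).$$
Pass to a subsequence along which $g_n$ and $g^\star_n$ converge a.e. By Fatou's lemma, the integral has lower limit at least $\rho(g)$. With (9), this gives $D_n(F_n,f)\ge\rho(g)-o_{\mathbb P}(1)$. Our assumption on $F_n$ now implies
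$$E\,\ell(\rho(g))\le E\,\ell(r^\star)\quad\text{for all }g\in\mathcal G\text{ with }g\le2g^\star.\tag{10}$$

*Step 3: convexity.* Put
$$d\mu=(\pi u)^{2\beta}g^\star\,du\,dt,\qquad Y(t,u)=\frac{V_t^2}{(\pi u)^{2\beta}(g^\star(t,u)+V_t)^2}.$$
Let $|h|\le1$ and $\int h\,d\mu=0$. For $0<\varepsilon\le1$, inequality (10) applies to $g=(1\pm\varepsilon h)g^\star$, and
$$\rho(g)=r^\star\pm\varepsilon\int hY\,d\mu .$$
The integral is at most $r^\star$ in absolute value. Average (10) over the two signs, with $\varepsilon$ small. Strict convexity forces $\int hY\,d\mu=0$ almost surely.

Apply this to the $\mu$-centred indicators of all rational rectangles. It follows that, almost surely, $Y$ is $\mu$-a.e. constant. Equivalently, for some number $c(V)$,
$$g^\star(t,u)=c(V)\,V_t\,(\pi u)^{-\beta}-V_t\quad\text{a.e. on }\{g^\star>0\}.$$
For a.e. $t$, the section of this set has positive measure by Lemma 1. The functions $1$ and $u^{-\beta}$ are linearly independent on such a section. So the deterministic function $g^\star$ determines $V_t$ for a.e. $t$. By continuity, $V$ is deterministic. □

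**5.4. Proof of Theorems 3 and 4: upper bounds.**

*Moments.* Nothing above requires $n$ to be an integer, so after rescaling $n$ we may assume $1\le V\le R$. Put $M=P^\star[x^p]^{1/p}$. By Theorem 1, $M\ge P^\star_\beta$ and $\|r(g,V)\|_p\le M$ for all $g\in\mathcal G$. Take $\varphi^\star$ from Lemma 1 with $\ell(x)=x$. Then
$$\|S(\varphi^\star,V)\|_p\le M,\qquad E\,B(\varphi^\star,g,V)\le M\quad(g\in\mathcal G).$$

Let $u_0=R^{\alpha-1}/\pi$ and $\varphi=\max(\varphi^\star,\mathbf 1_{\{u\le u_0\}})$. The function $g_0=R\,\mathbf 1_{\{u\le u_0\}}$ belongs to $\mathcal G$, and $u_0\int V_t\,dt\le2r(g_0,V)$. Thus $\|S(\varphi,V)\|_p\le3M$. Moreover
$$B(\varphi,g,V)\le\min\{B(\varphi^\star,g,V),R^\alpha\},$$
so $\|B(\varphi,g,V)\|_p\le\Lambda M^{1/p}$, where $\Lambda=R^{\alpha(1-1/p)}$. Applying Lemma 3 to $\varphi^\Lambda$ and using (5),
$$P^{\rm lin}[x^p]^{1/p}\le\Lambda^{1-\alpha}(3M+M^{1/p})\le C\Lambda^{1-\alpha}M .$$

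*Confidence balls.* We adapt the argument of Bell and Cover (1980) for log-optimal portfolios. Take $\ell=\log$ in Lemma 1. Then (6) gives
$$E\big[B(\varphi^\star,g,V)/r^\star\big]\le1\qquad(g\in\mathcal G).$$
Let $\varphi$ be the dilation of $\varphi^\star$ by $\Lambda=1/\eta$. By (5) and Markov's inequality, for every $g\in\mathcal G$,
$$\mathbb P\big(B(\varphi,g,V)+S(\varphi,V)>2\Lambda^{1-\alpha}r^\star\big)\le\eta .$$
Lemma 4 shows that $\mathbb P(r^\star>x)\le\delta$ for every $x>Q^\star(\delta)$. Lemma 3 now gives part 1 of Theorem 4. □

**5.5. Proof of Theorems 3 and 4: lower bounds.**

5.5.1. *Testing a linear estimator on bumps.* Fix a smooth $\psi$ supported in $(0,1)$ with $\|\psi\|=1$, and put $c_0=1/\|\psi^{(\beta)}\|$. For an interval $I$ of length $h$, let $\psi_I$ be the copy of $\psi$ on $I$ with norm one. Then $\pm c_0h^\beta\psi_I\in\mathbf W$.

Given a linear estimator, call $I$ *kept* if $\|A_V\psi_I\|\ge1/2$, and *lost* otherwise. We use two facts, neither of which needs $V$ to be bounded above.

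(a) If $m$ disjoint intervals on which $V\ge R$ are kept, then (2) is at least $mR/(4n)$. Indeed, the functions $V^{-1/2}\psi_I$ are orthogonal with squared norms at most $1/R$, and $H_V$ maps them to $A_V\psi_I$.

(b) If $I$ is lost with probability at least $\tau$, then for one of the signals $\pm c_0h^\beta\psi_I$, (2) is at least $c_0^2h^{2\beta}/4$ with probability at least $\tau/2$. Indeed, $\|(A_V-I)\psi_I\|\ge1/2$ on that event, and $\max_\pm\|b\pm x\|\ge\|x\|$.

5.5.2. *The example.* Let $\kappa=R^{-\alpha}$. Cut $[0,1]$ into $K$ equal cells and let $\xi_1,\dots,\xi_K$ be independent Bernoulli variables with mean $\kappa$. If $\xi_i=0$, put $V=1$ on cell $i$. If $\xi_i=1$, let $V$ equal $R$ on the middle half of the cell and $1$ at its endpoints, with linear interpolation.

For $g\in\mathcal G$, let $a_i$ be the integral of $\min(g,R)$ over cell $i$ and all $u$. By (4),
$$r(g,V)\le2+\sum\xi_ia_i,\qquad\sum a_i\le2R^\alpha,\qquad\max a_i\le2(R/K)^\alpha .$$
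The sum $\sum\xi_ia_i$ is bounded, with mean at most $2$ and variance at most $4R^{2\alpha}K^{-\alpha}$. By Lemma 2, we may fix $K$ so large that
$$P^\star[x^p]\le5^p,\qquad Q^\star(\delta)\le5,\qquad\mathbb P\Big(\sum\xi_i\ge\kappa K/2\Big)\ge\tfrac34.\tag{11}$$

Let $N$ be a multiple of $K$. Divide the middle halves of the cells into $N$ intervals of length $1/(2N)$. With probability at least $3/4$, we have $V=R$ on at least $\kappa N/2$ of them. For any linear estimator, one of two cases occurs.

- With probability at least $1/4$, at least $\kappa N/4$ intervals with $V=R$ are kept. By (a), (2) is at least $R\kappa N/(16n)$ on this event.
- With probability at least $1/2$, at least $\kappa N/4$ intervals are lost. Then some fixed interval is lost with probability at least $\kappa/8$. By (b), for some $f\in\mathbf W$, (2) is at least $cN^{-2\beta}$ with probability at least $\kappa/16$.

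For Theorem 3, conditional Jensen's inequality gives
$$\sup_{f\in\mathbf W}\|D_n(F,f)\|_p\ge c\,n^\alpha\min\{R\kappa N/n,\ \kappa^{1/p}N^{-2\beta}\}.$$
Take $N\sim(n\kappa^{1/p}/(R\kappa))^{1-\alpha}$. The right side tends to
$$c\,(R\kappa)^\alpha\kappa^{(1-\alpha)/p}=c\,R^{\alpha(1-\alpha)(1-1/p)}.$$
Together with (11), this completes the proof of Theorem 3.

For Theorem 4, choose $R$ so that $\kappa=400\delta$, and take $N\sim(n/(R\kappa))^{1-\alpha}$. Apply (3) conditionally on $V$. In either case, for large $n$ and some $f\in\mathbf W$,
$$\mathbb P_f\big(D_n(F,f)>c(R\kappa)^\alpha\big)\ge\kappa/192>2\delta .$$
Since $(R\kappa)^\alpha=\kappa^{-1/(2\beta+1)}$, part 2 follows from (11). □

**5.6. Proof of Theorem 5: lower bounds.** Constants may now depend on $\beta$, $\gamma$ and $p$. Since $V\ge1$, the experiment is a randomization of the one with $V\equiv1$. The loss is convex, so Theorem 1 gives the lower bound $cn^{-\alpha}$.

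Cut $[1/3,2/3]$ into $K$ intervals of length $h=1/(3K)$. On the interval containing $U$ we have $V\ge h^{-\gamma}$.

Take $f=a\sum\pm\psi_I$, where the sum runs over $m$ fixed intervals, the signs are independent and uniform, and $a^2=c_0^2h^{2\beta}/m$. Then $f\in\mathbf W$. Suppose $U$ falls in one of these intervals, and condition on $U$ and on the other signs. The two remaining hypotheses are Gaussian shifts at squared distance at most $4na^2h^\gamma$. If this is bounded, every test errs with probability bounded below. Hence
$$\sup_{f\in\mathbf W}E_f\|F-f\|^{2p}\ge c\,mh\,a^{2p}.$$
The choice $m=K$, $h\asymp n^{-1/(2\beta+1+\gamma)}$ gives the second exponent in $s$. The choice $m=1$, $h\asymp n^{-1/(2\beta+\gamma)}$ gives the third.

For a linear estimator, either the interval containing $U$ is kept with probability at least $1/2$, or some fixed interval is lost with probability at least $1/(2K)$. By (a), (b) and Jensen's inequality,
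$$\sup_{f\in\mathbf W}\big(E_f\|F-f\|^{2p}\big)^{1/p}\ge c\min\{h^{-\gamma}/n,\ h^{2\beta+1/p}\}.$$
Taking $h\asymp n^{-1/(2\beta+1/p+\gamma)}$ gives the second exponent in $s_{\rm lin}$. □

**5.7. Proof of Theorem 5: upper bounds.** By symmetry it suffices to estimate $f$ on $(U,1]$. For $i\ge0$ put
$$h_i=2^{-i},\qquad E_i=(U,\,U+(1-U)h_i],\qquad J_i=E_i\setminus E_{i+1},\qquad\sigma_i^2=h_i^{-\gamma}/n .$$
Let $\omega_i$ be the integral of $|f^{(\beta)}|^2$ over $\{|t-U|\le2h_i\}$. Then $\omega_i\le1$ and $E\,\omega_i\le12h_i$. Therefore, for $0\le\lambda<1$,
$$\|\omega_i^{1-\lambda}\|_p\le Ch_i^{\min(1-\lambda,\,1/p)}.\tag{12}$$

Let $q_i$ be the polynomial of degree less than $\beta$ closest to $f$ in $L_2(J_i)$, and let $q_{-1}=0$. On $(U,1]$,
$$f=\sum_{i\ge0}\big[(q_i-q_{i-1})\mathbf 1_{E_i}+(f-q_i)\mathbf 1_{J_i}\big].$$
Call the first term in the bracket $f_{i0}$. Expand the second in the eigenfunctions with positive eigenvalue of the Sobolev form on $H^\beta(J_i)$. Group them consecutively into blocks $f_{im}$ of dimension $2^{m-1}$, $m\ge1$. For $(i,m)\ne(0,0)$,
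$$\|f_{im}\|^2\le C\omega_i(h_i2^{-m})^{2\beta}.\tag{13}$$
For $m\ge1$ this follows from the eigenvalue bound in Section 5.2.1. For $m=0$, subtract from $f$ its Taylor polynomial of degree $\beta-1$ at $U$, which leaves $q_i-q_{i-1}$ unchanged. Then use the equivalence of norms on polynomials, after rescaling.

Each block has an unbiased linear estimate $f_{im}+z_{im}$, obtained from the empirical coefficients on $J_i$ and, for $m=0$, on $J_{i-1}$. Given $U$, the noise $z_{im}$ is Gaussian, with dimension at most $\beta2^m$ and covariance of norm at most $C\sigma_i^2$. We always retain block $(0,0)$, which adds $O(n^{-1/2})$ to the error.

We shall use the following bound, valid for $0\le\lambda\le\alpha$:
$$\sum_{m\ge0}\min(a2^{-\beta m},b2^{m/2})\le C\min(a,a^{1-\alpha}b^\alpha)\le Ca^{1-\lambda}b^\lambda .\tag{14}$$

*The linear estimator.* Retain a block when $2^m\sigma_i^2\le h_i^{1/p}(h_i2^{-m})^{2\beta}$, and use $0$ otherwise. Only finitely many blocks are retained. By (12) with $\lambda=0$, (13), (14) and Minkowski's inequality,
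$$\big(E_f\|F-f\|^{2p}\big)^{1/(2p)}\le Cn^{-\lambda/2}\sum_ih_i^{[(2\beta+1/p)(1-\lambda)-\gamma\lambda]/2}.$$
The series converges for every $\lambda<s_{\rm lin}$.

*The nonlinear estimator.* We use block thresholding (see Hall, Kerkyacharian and Picard, 1998). Put $\tau_{im}=C_1(1+i)^22^m\sigma_i^2$, and retain a block when $\|f_{im}+z_{im}\|^2>4\tau_{im}$. By the triangle inequality, its squared error is at most
$$9\min(\|f_{im}\|^2,\tau_{im})+9\|z_{im}\|^2\mathbf 1_{\{\|z_{im}\|^2>\tau_{im}\}}.$$
For $C_1$ large, Gaussian concentration bounds the probability of the last event by $\exp(-(1+i)^22^m)$. These terms therefore add $O(n^{-1/2})$ in total to the $2p$-th moment norm of the error. For the other terms, (13), (14) and then (12) give
$$\big(E_f\|F-f\|^{2p}\big)^{1/(2p)}\le Cn^{-\lambda/2}\sum_i(1+i)\,h_i^{[2\beta(1-\lambda)+\min(1-\lambda,1/p)-\gamma\lambda]/2}.$$
The series converges when
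$$\lambda<\frac{2\beta+1}{2\beta+1+\gamma}\qquad\text{and}\qquad\lambda<\frac{2\beta+1/p}{2\beta+\gamma}.$$
Thus every $\lambda<s$ is allowed, and $\lambda=\alpha$ is allowed when it satisfies both inequalities. □
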